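\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\bt}{\mathbf t}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\mathbf s}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\\}

\begin{document}

\title{Projection onto simplicial cones: conditional optimality of Picard's method among parallel algorithms
\thanks{{\it AMS Subject Classification.} Primary 90C33; Secondary 90C60, 68Q17.
{\it Key words and phrases.} Metric projection onto simplicial cones, semi-smooth Newton method, parallel complexity.}}
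\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the matrix generating a simplicial cone has condition number $\kappa$, then Picard's method projects onto the cone, with fixed relative accuracy, in $O(\kappa\log 2\kappa)$ iterations. It is shown that any Boolean circuit of width $W$ and depth $T$ can be evaluated by one projection, with relative error $1/4$, onto a simplicial cone with $\kappa=O(T\log W)$ and of quasi-polynomial dimension. As a consequence, for algorithms of quasi-polynomial work and up to polylogarithmic factors, the projection can be computed in parallel time $\kappa^\alpha$ if and only if circuits can be evaluated in parallel time $T^\alpha$. No exponent $\alpha<1$ is possible, unless every polynomial time problem can be solved, on inputs of length $N$, with memory $O(N^\varepsilon)$ for every $\varepsilon>0$. With the same proviso, no Newton-type method with parallelizable iterations has an iteration bound of the form $\kappa^\alpha$, $\alpha<1$, times a polylogarithm of the dimension, even if it has full access to the entries of the matrix.
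\end{abstract}

\section{Introduction}

Projecting a point onto a simplicial cone $K=A\R^m_+$ is the geometric form of nonnegative least squares. It is equivalent to a linear complementarity problem with a symmetric positive definite matrix (see e.g. \cite{Murty}). Such projections are needed in Statistics (see e.g. \cite{Dykstra}), in Optimization (see e.g. \cite{AN}) and in the theory of Ordered Vector Spaces (see e.g. \cite{NN}).

Ferreira and N\'emeth \cite{FN} used Moreau's decomposition to express the projection through a piecewise linear equation. They proved that the semi-smooth Newton method solves this equation at a linear rate when $\|A^\top A-I\|<1/3$. In experiments this method, and a related exchange heuristic, stop after a handful of iterations almost regardless of the dimension \cite{BBFN,ENN}. The guarantees for an arbitrary cone are much weaker. If $A$ has condition number $\kappa$, then the Picard iteration of Barrios, Ferreira and N\'emeth \cite{BFN} needs about $\kappa$ steps, and interior point methods \cite{KMY} need about $\sqrt m$ steps, in both cases up to logarithmic factors. Both \cite{FN} and \cite{BFN} end by calling for a comparison of the available methods. We ask whether {\it any} modification of Newton's method can remain almost independent of the dimension and improve on the power of $\kappa$.

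The usual lower bounds leave this open. Those of \cite{NY,DEM,Shamir} concern algorithms which see a matrix only through its products with vectors, and their hard quadratic instances are solved by a single linear system. For explicitly given data, linear programming is $\mathsf P$-complete, even approximately \cite{DLR,Serna}, but these reductions give no polynomial bound on the conditioning.

In this paper we show that the condition number of the cone plays the role of the depth of a general computation. A circuit of width $W$ and depth $T$ is evaluated by one projection, with relative error $1/4$, onto a cone with $\kappa=O(T\log W)$ and dimension $(T\log 2W)^{O(\log W)}$ (Theorem~\ref{th:red}). Hence, among algorithms of quasi-polynomial work, Picard's method can be accelerated by a power of $\kappa$ exactly when all circuits can be accelerated by the same power of their depth (Theorem~\ref{th:equiv}). Any such acceleration would contradict the following hypothesis (Theorem~\ref{th:main}).
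\begin{enumerate}
\item[(H)] {\it There are $\varepsilon>0$ and a decision problem, solvable in polynomial time, which cannot be solved with work space $O(N^\varepsilon)$ on inputs of length $N$.}
\end{enumerate}
For comparison, Williams \cite{Williams} simulates time $t$ in space $O(\sqrt{t\log t})$, whereas the failure of (H) would replace the square root by an arbitrarily small power. The algorithms we consider may read all of $A$ and solve, at each iteration, arbitrary linear systems of their choice.

The lower bound has two restrictions. It is conditional, and by Theorem~\ref{th:equiv} an unconditional one would be a lower bound for general circuit evaluation. Also, our cones have quasi-polynomial dimension, so the result does not exclude iteration bounds containing a power of $m$.

It is worth explaining the idea and its sources. The equation of the projection can run any chain $y_j=U_j|y_{j-1}|$ with orthogonal matrices $U_j$, at the price of a condition number proportional to the length of the chain. Such chains, which also occur as neural networks \cite{ALG}, are nonexpansive, so they cannot even copy a bit stored in a coordinate without weakening it. We therefore store a whole layer of the circuit as the graph of a polynomial over a finite field, as in quantum fingerprinting \cite{BCWW}. Different graphs are almost orthogonal, and no distance has to grow. The operations on the polynomials are those of the sum-check and degree reduction protocols \cite{LFKN,Shen,GKR}; the closest earlier use, in spirit, is the simulation of long computations by games in \cite{FK}. Geometric damping along the chain and the repeated application of a hypothetical acceleration were used by Harrow, Hassidim and Lloyd \cite{HHL} for quantum linear solvers. The key step here is Lemma~\ref{lem:quad}: in characteristic two, a quadratic polynomial can be interpolated from its graph, almost without loss, by two orthogonal matrices and one absolute value.

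\section{Preliminaries}

We use the canonical scalar product $\lng\cdot,\cdot\rng$, the Euclidean norm of vectors and the induced norm of matrices. The vectors $|x|$ and $x^\pm=(|x|\pm x)/2$ are defined coordinatewise.

\begin{remark}\label{re:ne}
We have $\||x|-|y|\|\le\|x-y\|$ and $\|x^+-y^+\|\le\|x-y\|$. In particular, $x\mapsto|Ux|$ is nonexpansive for every orthogonal matrix $U$.
\end{remark}

A nonsingular $m\times m$ matrix $A$ generates the {\it simplicial cone} $K=A\R^m_+$, and $P_K(z)$ denotes the point of $K$ nearest to $z$. Positive multiples of $A$ generate the same cone. Hence a matrix with condition number $\|A\|\|A^{-1}\|\le\kappa$ can be normalized so that
\begin{equation}\label{eq:cond}
\|A\|\le\sqrt\kappa,\qquad\|A^{-1}\|\le\sqrt\kappa .
\end{equation}
Throughout the paper $\rho:=(\kappa-1)/(\kappa+1)$. Our first problem asks for the projection with a modest fixed accuracy.

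\begin{problem}[{\bf projection onto a simplicial cone}]\label{pr:proj}
Given a positive integer $\kappa$ written in unary, a rational matrix $A$ satisfying \eqref{eq:cond} and a rational point $z$, find a rational point $p$ with $\|p-P_K(z)\|\le\|z\|/4$.
\end{problem}

A {\it layered circuit} of width $2^\nu$, $\nu\ge1$, and depth $T$ is a list of maps $\ell_j,\ell'_j:\{0,1\}^\nu\to\{0,1\}^\nu$, $j=1,\dots,T$. An {\it input} is a map $w_0:\{0,1\}^\nu\to\{0,1\}$. All gates are NAND gates, that is,
\begin{equation}\label{eq:nand}
w_j(g):=1+w_{j-1}(\ell_j(g))\,w_{j-1}(\ell'_j(g))\pmod 2,\qquad g\in\{0,1\}^\nu ,
\end{equation}
and the {\it output} is $w_T(0)$.

\begin{problem}[{\bf circuit evaluation}]\label{pr:circ}
Given the tables of a layered circuit of depth $T$ and of an input, find the output.
\end{problem}

Each problem has a parameter $k$, namely $k=\kappa$ or $k=T$, which is at most the binary length $N\ge4$ of the instance. We write $\polylog N$ for $(\log N)^{O(1)}$. As usual, a {\it parallel algorithm} is a family of Boolean circuits with gates of at most two inputs, one circuit for each pair $(N,k)$. Its {\it time} is the depth and its {\it work} is the size. We require that a Turing machine print the circuits using work space $\polylog N$. In particular, the work is at most $2^{\polylog N}$, that is, {\it quasi-polynomial}. We say that a problem {\it has exponent} $\alpha\ge0$ if a parallel algorithm solves it in time
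\[
k^\alpha\polylog N .
\]
The next lemma collects standard facts. For (i) see \cite{Borodin}, and for (ii) see \cite{Berkowitz,Cook}.

\begin{lemma}\label{lem:std}
\begin{enumerate}[(i)]
\item A map computable with work space $\polylog N$ is computed by a parallel algorithm in time $\polylog N$. A parallel algorithm with time $T$ can be simulated with work space $T\polylog N$.
\item Sums, products and inverses of rational matrices, as well as comparison and rounding of rational numbers, are computed by parallel algorithms in time $\polylog N$ with polynomial work.
\item A Boolean circuit with one output, size $S$ and depth at most $T$ can be converted, with work space $O(\log ST)$, into a layered circuit of width $O(S)$ and depth $O(T)$ with the same output. The new input consists of the old input bits, their negations and constants.
\end{enumerate}
\end{lemma}

To see (iii), rewrite the circuit with NAND gates. Give one position to each gate, each input and each negated input, and update all positions simultaneously $O(T)$ times. The inputs are preserved, because each of a bit and its negation is the NAND of two copies of the other.

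\section{Moreau's decomposition and Picard's method}

For a nonsingular matrix $A$ and a point $z$ define
\[
H:=(I+A^\top A)^{-1}(I-A^\top A),\qquad h:=2(I+A^\top A)^{-1}A^\top z .
\]
The following consequence of Moreau's decomposition theorem \cite{Moreau} is contained in \cite{AN,FN,BFN}. We include the short proof.

\begin{lemma}\label{lem:mor}
Let $A$ satisfy \eqref{eq:cond}. Then $\|H\|\le\rho$, and the equation
\begin{equation}\label{eq:ave}
x=H|x|+h
\end{equation}
has a unique solution $u$. Moreover, $P_K(z)=Au^+$ and $\|u\|\le\sqrt\kappa\,\|z\|$.
\end{lemma}
\begin{proof}
The matrix $H$ is symmetric, with eigenvalues $(1-\mu)/(1+\mu)$, where $\mu\in[1/\kappa,\kappa]$ runs over the eigenvalues of $A^\top A$. Hence $\|H\|\le\rho<1$, and the right hand side of \eqref{eq:ave} is a contraction. Equation \eqref{eq:ave} is equivalent to $A^\top Ax^+-x^-=A^\top z$. Thus
\[
z=Au^+-(A^\top)^{-1}u^- .
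\]
The two summands are orthogonal, the first lies in $K$ and the second lies in the polar cone of $K$. Moreau's theorem gives $P_K(z)=Au^+$. Finally, orthogonality and \eqref{eq:cond} give $\kappa\|z\|^2\ge\|u^+\|^2+\|u^-\|^2=\|u\|^2$.
\end{proof}

{\it Picard's method} \cite{BFN} is the iteration $x_{j+1}=H|x_j|+h$. The next proposition records its cost.

\begin{proposition}\label{prop:pic}
Problem~\ref{pr:proj} has exponent $1$.
\end{proposition}
\begin{proof}
Let $x_0=0$, and round the iterates so that $\|x_{j+1}-H|x_j|-h\|\le\|z\|/(8\kappa^2)$. Since $\rho\le e^{-1/\kappa}$ and $1/(1-\rho)\le\kappa$, Lemma~\ref{lem:mor} and Remark~\ref{re:ne} give
\[
\|Ax_j^+-P_K(z)\|\le\sqrt\kappa\,\|x_j-u\|\le\sqrt\kappa\Big(\rho^j\sqrt\kappa+\frac1{8\kappa}\Big)\|z\|\le\frac{\|z\|}4
\]
for $j\ge\kappa\ln(8\kappa)$. If $z\ne0$, then $2^{-O(N)}\le\|z\|\le2^{O(N)}$, so $O(N)$ binary digits per coordinate suffice. If $z=0$, all the iterates vanish. By Lemma~\ref{lem:std}(ii), the computation of $H$ and $h$, each iteration, and the final product take time $\polylog N$.
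\end{proof}

The next lemma goes in the opposite direction: one projection performs a whole chain of orthogonal transformations and absolute values.

\begin{lemma}\label{lem:chain}
Let $U_1,\dots,U_D$ be orthogonal $d\times d$ matrices, $\sigma>1$ and $\kappa=\sigma^2$. Define $S$ on $(\R^d)^{D+1}$ by $S(x_0,\dots,x_D):=(0,U_1x_0,\dots,U_Dx_{D-1})$, and let
\begin{equation}\label{eq:A}
R:=\frac12\begin{pmatrix}S+S^\top&S-S^\top\\ S^\top-S&-S-S^\top\end{pmatrix},\qquad
A:=I+\frac{\sigma^{-1}-\sigma}2R+\Big(\frac{\sigma^{-1}+\sigma}2-1\Big)R^2 .
\end{equation}
Then $A$ is symmetric, with eigenvalues in $\{\sigma^{-1},1,\sigma\}$, and so it satisfies \eqref{eq:cond}. For $y_0,\eta\in\R^d$ put
\[
\bar z:=(y_0,0,\dots,0),\quad z:=(\bar z,-\bar z),\qquad\bar\eta:=(0,\dots,0,\eta),\quad\xi:=(\bar\eta,\bar\eta),
\]
and let $y_j:=U_j|y_{j-1}|$ for $j=1,\dots,D$. Then
\[
\lng\xi,P_K(z)\rng=\rho^D\lng\eta,|y_D|\rng .
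\]
\end{lemma}
\begin{proof}
The matrix $R$ is symmetric, and for all $x\in(\R^d)^{D+1}$
\begin{equation}\label{eq:R}
R(x,x)=(Sx,-Sx),\qquad R(x,-x)=(S^\top x,S^\top x).
\end{equation}
As the $U_j$ are orthogonal, $SS^\top S=S$, and \eqref{eq:R} yields $R^3=R$. On the eigenspaces of $R$ for the eigenvalues $1,0,-1$, the matrix $A$ acts as $\sigma^{-1},1,\sigma$, respectively. This proves the first assertion and shows that $H=\rho R$.

Since $S^\top\bar z=0$, we have $Rz=0$. Hence $Az=z$ and $h=z$. The vector $y:=(y_0,\rho y_1,\dots,\rho^Dy_D)$ satisfies $y=\rho S|y|+\bar z$. Therefore, by \eqref{eq:R}, $u:=(y,-y)$ solves \eqref{eq:ave}, and Lemma~\ref{lem:mor} gives $P_K(z)=A(y^+,y^-)$. Since $S\bar\eta=0$, we also have $R\xi=0$ and $A\xi=\xi$. Consequently,
\[
\lng\xi,P_K(z)\rng=\lng\xi,(y^+,y^-)\rng=\lng\bar\eta,|y|\rng=\rho^D\lng\eta,|y_D|\rng ,
\]
which is the second assertion.
\end{proof}

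\section{Computing with orthogonal matrices and absolute values}

Let $q\ge4$ be a power of $4$ and let $\F$ be the field with $q$ elements. The map $a\mapsto a^2$ is an additive bijection of $\F$, and we denote its inverse by $a\mapsto a^{1/2}$. Let $\chi(a):=(-1)^{\Tr a}$, where $\Tr:\F\to\{0,1\}$ is the trace. Then
\begin{equation}\label{eq:chi}
\chi(a+b)=\chi(a)\chi(b),\qquad\chi(a^2)=\chi(a),\qquad\sum_{s\in\F}\chi(as)=0\quad\text{if }a\ne0 .
\end{equation}
We work with {\it real} vectors whose coordinates are indexed by $\F^n$. The canonical basis vectors are $e(t_1,\dots,t_n)=e(t_1)\otimes\dots\otimes e(t_n)$. Every bijection of $\F^n$, in particular every reordering of the factors, defines a permutation matrix. By \eqref{eq:chi}, the $q\times q$ matrix $\Phi$ given by
\[
\Phi e(a):=q^{-1/2}\sum_{s\in\F}\chi(as)e(s)
\]
is symmetric and orthogonal, so $\Phi^2=I$. The unit vector $\omega:=\Phi e(0)$ has equal positive coordinates, and
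\begin{equation}\label{eq:erase}
|\Phi e(a)|=\omega\qquad\text{for all }a\in\F .
\end{equation}
The {\it graph vector} of a function $f:\F^n\to\F$ is the nonnegative unit vector
\[
[f]:=q^{-n/2}\sum_{\bt\in\F^n}e(\bt,f(\bt)).
\]

\begin{remark}\label{re:col}
For $f:\F\to\F$, the coordinate $(t,s)$ of $(I\otimes\Phi)[f]$ is $\chi(sf(t))/q$. If two vectors indexed by $\F^2$ have all coordinates equal to $\pm1/q$, and agree whenever the second index is nonzero, then their distance is at most $2/\sqrt q$.
\end{remark}

The next lemma says that the coefficients of a line can be read from its graph by a linear map. It is a form of the Fourier argument of Bernstein and Vazirani \cite{BV}.

\begin{lemma}\label{lem:line}
There is an orthogonal matrix $L$ such that, for all $a,b\in\F$,
\[
\big\|L[at+b]-e(a,b)\big\|\le2/\sqrt q .
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the permutation matrix which sends $e(t,s)$ to $e(st,s)$ for $s\ne0$ and fixes the vectors $e(t,0)$. For $s\ne0$, the coordinate $(\tau,s)$ of $\Pi(I\otimes\Phi)[at+b]$ is $\chi(a\tau+bs)/q$. This is also the coordinate $(\tau,s)$ of $(\Phi\otimes\Phi)e(a,b)$. By Remark~\ref{re:col}, the matrix $L:=(\Phi\otimes\Phi)\Pi(I\otimes\Phi)$ has the required property.
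\end{proof}

For quadratic polynomials a linear map is not enough, since their $q^3$ graph vectors lie in a space of dimension $q^2$. The next lemma shows that one absolute value removes the obstruction.

\begin{lemma}\label{lem:quad}
There are orthogonal $q^3\times q^3$ matrices $E$ and $E'$ such that, for every $f(t)=at^2+bt+c$ with $a,b,c\in\F$,
\[
\Big\|\,E'\,\big|E(\omega\otimes[f])\big|-e(a,b,c)\Big\|\le6/\sqrt q .
\]
\end{lemma}
\begin{proof}
Fix $\lambda\in\F$. The map $(\tau,v)\mapsto(\lambda+\tau/v,\,v^2)$ is a bijection of $\F\times(\F\setminus\{0\})$. Let $\Pi_\lambda$ be the permutation matrix which sends $e(\lambda+\tau/v,v^2)$ to $e(\tau,v)$ for $v\neq0$ and fixes the vectors $e(t,0)$. In characteristic two,
\[
v^2f(\lambda+\tau/v)=a\tau^2+b\tau v+v^2f(\lambda).
\]
Hence, by \eqref{eq:chi}, for $v\ne0$ the coordinate $(\tau,v)$ of $\Pi_\lambda(I\otimes\Phi)[f]$ equals
\[
q^{-1}\chi(a\tau^2)\,\chi\big(v(b\tau+f(\lambda)^{1/2})\big).
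\]
This is also the coordinate $(\tau,v)$ of $(I\otimes\Phi)\zeta_\lambda$, where
\[
\zeta_\lambda:=q^{-1/2}\sum_{\tau\in\F}\chi(a\tau^2)\,e\big(\tau,\,b\tau+f(\lambda)^{1/2}\big).
\]
Put $E_\lambda:=(I\otimes\Phi)\Pi_\lambda(I\otimes\Phi)$. Remark~\ref{re:col} gives $\|E_\lambda[f]-\zeta_\lambda\|\le2/\sqrt q$. The absolute value removes the signs $\chi(a\tau^2)$ and leaves the graph of a line:
\[
|\zeta_\lambda|=[\,bt+f(\lambda)^{1/2}\,].
\]
Define the orthogonal matrix $E$ by $E(e(\lambda)\otimes x):=e(\lambda)\otimes E_\lambda x$. Vectors belonging to different $\lambda$ have disjoint supports. Therefore Remark~\ref{re:ne} and Lemma~\ref{lem:line} yield
\[
\Big\|(I\otimes L)\big|E(\omega\otimes[f])\big|-\zeta\Big\|\le\frac4{\sqrt q},\qquad
\zeta:=q^{-1/2}\sum_{\lambda\in\F}e\big(\lambda,b,f(\lambda)^{1/2}\big).
\]
Let $\Pi'$ be the matrix of the bijection $(\lambda,s,v)\mapsto(s,\lambda^2,v^2+s\lambda)$ of $\F^3$. Since $f(\lambda)+b\lambda=a\lambda^2+c$, and $\lambda^2$ runs over $\F$, we have $\Pi'\zeta=e(b)\otimes[at+c]$. A second use of Lemma~\ref{lem:line} shows that $(I\otimes L)\Pi'\zeta$ is within $2/\sqrt q$ of $e(b,a,c)$. Thus we may take for $E'$ the matrix $(I\otimes L)\Pi'(I\otimes L)$, followed by the exchange of the first two factors.
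\end{proof}

An {\it elementary operation} on functions $f:\F^n\to\F$ is given by an index $i$ and a map $\phi:\F^n\times\F^3\to\F$. It applies to the functions of the form
\begin{equation}\label{eq:abc}
f(\bt)=at_i^2+bt_i+c,
\end{equation}
where $a,b,c$ are functions of the variables other than $t_i$. Its result is the function $f'(\bt):=\phi(\bt,a,b,c)$. We represent $f$ by the nonnegative unit vector
\[
\psi(f):=[f]\otimes\omega\otimes\omega\otimes\omega\in\R^d,\qquad d:=q^{n+4}.
\]

\begin{lemma}\label{lem:move}
For every elementary operation there are orthogonal $d\times d$ matrices $U$ and $V$ such that, for every $f$ of the form \eqref{eq:abc},
\[
\Big\|\,\big|V|U\psi(f)|\big|-\psi(f')\Big\|\le6/\sqrt q .
\]
\end{lemma}
\begin{proof}
Let $\bt'$ denote the variables other than $t_i$, and let $f_{\bt'}$ be the polynomial \eqref{eq:abc} in $t_i$. After a reordering of the factors, $\psi(f)$ becomes
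\[
q^{-(n-1)/2}\sum_{\bt'}e(\bt')\otimes\omega\otimes\omega\otimes\big(\omega\otimes[f_{\bt'}]\big).
\]
Let $U$ be this reordering, followed by $E$ on the last three factors. The terms of the sum have disjoint supports, and $\omega$ is nonnegative. Hence, by Lemma~\ref{lem:quad}, if we apply $E'$ to the last three factors of $|U\psi(f)|$, we get a vector within $6/\sqrt q$ of
\begin{equation}\label{eq:mid}
q^{-(n-1)/2}\sum_{\bt'}e(\bt')\otimes\omega\otimes\omega\otimes e(a,b,c).
\end{equation}
Let $V$ be this application of $E'$, followed by three orthogonal maps. The first applies $\Phi$ to the factor holding the second $\omega$ in \eqref{eq:mid}, and moves the factor holding the first $\omega$ to position $i$. It sends \eqref{eq:mid} to $q^{-n/2}\sum_{\bt}e(\bt,0,a,b,c)$. The second is the permutation
\[
(\bt,s,a,b,c)\mapsto\big(\bt,\,s+\phi(\bt,a,b,c),\,a,b,c\big)
\]
of $\F^{n+4}$. The third applies $\Phi$ to each of the last three factors. Together they send \eqref{eq:mid} to
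\[
q^{-n/2}\sum_{\bt}e(\bt,f'(\bt))\otimes\Phi e(a)\otimes\Phi e(b)\otimes\Phi e(c).
\]
By \eqref{eq:erase}, the absolute value of this vector is $\psi(f')$. Remark~\ref{re:ne} concludes the proof.
\end{proof}

We identify $\{0,1\}$ with the prime field of $\F$. For $g\in\{0,1\}^\nu$, $\br\in\F^\nu$ and $w:\{0,1\}^\nu\to\{0,1\}$ put
\[
\delta_g(\br):=\prod_{i=1}^\nu(1+r_i+g_i),\qquad\widetilde w(\br):=\sum_gw(g)\delta_g(\br).
\]
Then $\widetilde w$ is the only polynomial of degree at most one in each variable which agrees with $w$ on $\{0,1\}^\nu$. The next proposition turns a circuit into a chain.

\begin{proposition}\label{prop:chain}
Consider a layered circuit of width $2^\nu$ and depth $T$. Let $n:=2\nu+1$ and $D:=4(\nu+1)T$, and let $q$ be the least power of $4$ with $\sqrt q\ge24D$. There are orthogonal $d\times d$ matrices $U_1,\dots,U_D$ with the following property. If the input $w_0$ gives the output $\beta$, and $\widetilde w_0$ is regarded as a function of the first $\nu$ of the $n$ variables, then the sequence $y_0:=\psi(\widetilde w_0)$, $y_j:=U_j|y_{j-1}|$ satisfies
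\[
\big\||y_D|-\psi(\beta)\big\|\le1/8 .
\]
Here $\psi(\beta)$ represents the constant function $\beta$.
\end{proposition}
\begin{proof}
Replacing $\ell_T$ and $\ell'_T$ by the constant maps $\ell_T(0)$ and $\ell'_T(0)$, we may assume that $w_T$, and hence $\widetilde w_T$, is the constant $\beta$. Write the points of $\F^n$ as $(\br,\bs,t)$, with $\br,\bs\in\F^\nu$ and $t\in\F$. We pass from $\widetilde w_{j-1}(\br)$ to $\widetilde w_j(\bs)$ by the following $2\nu+2$ elementary operations, which do not depend on the input.
\begin{enumerate}
\item In the variable $t$, take $\phi=\gamma_j(\br,\bs,t)\,c$, where
\[
\gamma_j(\br,\bs,t):=\sum_g\delta_g(\bs)\big(\delta_{\ell_j(g)}(\br)+t\,\delta_{\ell'_j(g)}(\br)\big).
\]
The result is $\gamma_j(\br,\bs,t)\widetilde w_{j-1}(\br)$, which has degree at most two in each $r_i$.
\item In each of the variables $r_1,\dots,r_\nu$ in turn, take $\phi=a+b$. This is the sum of the values at $r_i=0$ and $r_i=1$, and it raises no degree. The result is the sum over $\br\in\{0,1\}^\nu$, namely
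\[
\sum_g\delta_g(\bs)\,w_{j-1}(\ell_j(g))+t\sum_g\delta_g(\bs)\,w_{j-1}(\ell'_j(g)).
\]
\item In the variable $t$, take $\phi=1+bc$. The result is a polynomial in $\bs$, of degree at most two in each $s_i$. By \eqref{eq:nand}, it agrees with $w_j$ on $\{0,1\}^\nu$.
\item In each of the variables $s_1,\dots,s_\nu$ in turn, take $\phi=(a+b)s_i+c$. This keeps the values on $\{0,1\}^\nu$, makes the degree in $s_i$ at most one, and raises no other degree. The result is $\widetilde w_j(\bs)$.
\end{enumerate}
For the next layer the roles of $\br$ and $\bs$ are exchanged. Altogether, $D/2$ elementary operations produce functions $f_0=\widetilde w_0,f_1,\dots,f_{D/2}=\beta$. Let $U_{2k-1}$ and $U_{2k}$ be the matrices $U$ and $V$ given by Lemma~\ref{lem:move} for the $k$-th operation. By that lemma and Remark~\ref{re:ne},
\[
\big\||y_{2k}|-\psi(f_k)\big\|\le\big\||y_{2k-2}|-\psi(f_{k-1})\big\|+6/\sqrt q .
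\]
Since $|y_0|=\psi(f_0)$, the final error is at most $3D/\sqrt q\le1/8$.
\end{proof}

\section{Parallel complexity of the projection}

The next theorem shows that one approximate projection evaluates a circuit.

\begin{theorem}\label{th:red}
Consider a layered circuit of width $2^\nu$ and depth $T$. Let $D:=4(\nu+1)T$, $\sigma>1$ and $\kappa:=\sigma^2$. There are a symmetric matrix $A$ of order $m=D^{O(\nu)}$, with eigenvalues in $\{\sigma^{-1},1,\sigma\}$, a vector $\xi$, and for each input of the circuit a point $z$, such that the following holds for $K=A\R^m_+$.
\begin{enumerate}[(i)]
\item If $\|p-P_K(z)\|\le\frac27\rho^D\|z\|$, then $\lng\xi,p\rng$ is positive when the output is $1$ and negative when the output is $0$.
\item If $\kappa\ge16D$, then the same conclusion holds whenever $\|p-P_K(z)\|\le\|z\|/4$.
\item Let $N$ be the length of the instance of Problem~\ref{pr:circ}. If $\sigma$ is a rational number with $O(\log N)$ digits, then $A$, $z$ and $\xi$ are rational and can be computed with work space $\polylog N$.
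\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:chain} to the matrices $U_j$ and the vector $y_0$ of Proposition~\ref{prop:chain}, with $\eta:=\psi(1)-\psi(0)$. Since $\sqrt q<48D$, we have $m=2(D+1)q^{2\nu+5}=D^{O(\nu)}$. The vectors $\psi(0)$ and $\psi(1)$ are orthonormal. Hence $\|\eta\|=\sqrt2$ and $\|\xi\|=2$, while $\|z\|=\sqrt2$. If $\beta$ is the output, then Lemma~\ref{lem:chain} and Proposition~\ref{prop:chain} give
\[
(2\beta-1)\lng\xi,P_K(z)\rng\ge\Big(1-\frac{\sqrt2}8\Big)\rho^D>0.82\,\rho^D .
\]
For $p$ as in (i) we have $|\lng\xi,p-P_K(z)\rng|\le\frac{4\sqrt2}7\rho^D<0.81\,\rho^D$, which proves (i). If $\kappa\ge16D$, then $\rho^D\ge1-2D/\kappa\ge7/8$, and (ii) follows from (i).

For (iii), note that $\nu$ and $\log q$ are $O(\log N)$, so an index of a coordinate has $O(\log^2N)$ binary digits. An irreducible polynomial defining $\F$ is found by exhaustive search. Each $U_j$ is a product of a bounded number of matrices, and each of these either applies $\Phi$ to one factor or is one of the permutation matrices described above. The entries of $\Phi$ are $\pm q^{-1/2}$, where $\sqrt q$ is a power of two. The permutations and the function $\widetilde w_0$ are evaluated by arithmetic in $\F$, the sums over $g$ being accumulated term by term. An entry of $U_j$ is a sum over a bounded number of intermediate indices, which is accumulated in the same way. By \eqref{eq:A}, this is also true of the entries of $A$. The nonzero entries of $z$ and $\xi$ are $\pm q^{-(n+3)/2}$, in positions which are determined by $\widetilde w_0$ for $z$ and are fixed for $\xi$. All these computations use work space $\polylog N$.
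\end{proof}

It follows that the two problems have the same parallel complexity.

\begin{theorem}\label{th:equiv}
Let $\alpha\in[0,1]$. Then Problem~\ref{pr:proj} has exponent $\alpha$ if and only if Problem~\ref{pr:circ} has exponent $\alpha$.
\end{theorem}
\begin{proof}
Suppose that Problem~\ref{pr:proj} has exponent $\alpha$, and consider an instance of Problem~\ref{pr:circ} of length $N$. In Theorem~\ref{th:red} let $\sigma$ be the least power of two with $\sigma^2\ge16D$, so that $\kappa\le256(\nu+1)T$. By Theorem~\ref{th:red}(iii) and Lemma~\ref{lem:std}(i), the instance $(\kappa,A,z)$ and the vector $\xi$ are produced in time $\polylog N$. If all entries are written with the same number of digits, the length $N'$ of this instance depends only on $\nu$ and $T$, and $\log N'=O(\log^2N)$. Hence a point $p$ with $\|p-P_K(z)\|\le\|z\|/4$ is found in time
\[
\kappa^\alpha\polylog N'=T^\alpha\polylog N .
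\]
The length of $p$ is quasi-polynomial in $N$. By Lemma~\ref{lem:std}(ii), the sign of $\lng\xi,p\rng$ is found in time $\polylog N$, and by Theorem~\ref{th:red}(ii) it gives the output. All the circuits used can be printed with work space $\polylog N'=\polylog N$. Thus Problem~\ref{pr:circ} has exponent $\alpha$.

Conversely, suppose that Problem~\ref{pr:circ} has exponent $\alpha$. We claim that, for either of our problems and every $\gamma\in[0,1]$,
\begin{equation}\label{eq:speed}
\text{if the problem has exponent }\gamma,\text{ then it has exponent }\alpha\gamma .
\end{equation}
Indeed, take a circuit of size $2^{\polylog N}$ and depth $k^\gamma\polylog N$ which solves it. By Lemma~\ref{lem:std}(iii), each output bit is the answer to an instance of Problem~\ref{pr:circ} of length $2^{\polylog N}$ and depth $k^\gamma\polylog N$. The tables of the layered circuit can be printed with work space $\polylog N$. We solve all these instances in parallel, in time $k^{\alpha\gamma}\polylog N$, which proves \eqref{eq:speed}. By Proposition~\ref{prop:pic}, we may apply \eqref{eq:speed} to Problem~\ref{pr:proj} with $\gamma=1$.
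\end{proof}

We can now show that, under (H), the exponent of Picard's method is optimal.

\begin{theorem}\label{th:main}
If Problem~\ref{pr:proj} has an exponent $\alpha<1$, then, for every $\varepsilon>0$, every decision problem solvable in polynomial time is solved by a parallel algorithm in time $O(N^\varepsilon)$, and is also solvable with work space $O(N^\varepsilon)$. Hence, under {\rm(H)}, the least exponent of Problem~\ref{pr:proj} is $1$. Moreover, if Problem~\ref{pr:proj} has exponent $0$, then $\mathsf{PSPACE}=\mathsf{EXP}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:equiv}, Problem~\ref{pr:circ} has exponent $\alpha$. Applying \eqref{eq:speed} repeatedly to Problem~\ref{pr:circ} itself, we see that it has exponent $\alpha^j$ for every fixed $j\ge1$. A problem solvable in polynomial time is decided by circuits of size $O(N^c)$, for some constant $c$, which can be printed with logarithmic work space. By Lemma~\ref{lem:std}(iii), it is therefore solved by a parallel algorithm in time $N^{c\alpha^j}\polylog N$. By Lemma~\ref{lem:std}(i), it is solved with work space $N^{c\alpha^j}\polylog N$. It remains to choose $j$ with $c\alpha^j<\varepsilon$.

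If $\alpha=0$, the work space is $\polylog N$. Padding the inputs to exponential length then shows that every problem solvable in exponential time is solvable in polynomial space.
\end{proof}

To translate this into a bound on iterations, call an iterative method for Problem~\ref{pr:proj} a {\it Newton-type method} if its state has at most quasi-polynomially many binary digits, and if its initialization, its iteration and its output are computed from the data and the state by parallel algorithms in time $\polylog N$.

\begin{remark}
By Lemma~\ref{lem:std}(ii), one iteration may form and solve polynomially many linear systems simultaneously, compute projections onto faces, and compare polynomially many trial steps. The definition covers the semi-smooth Newton method of \cite{FN}, the heuristic of \cite{ENN} and Lemke's method in exact arithmetic. It also covers damped, smoothing and interior point variants whose iterates are rounded to polynomially many digits.
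\end{remark}

A Newton-type method which always stops within $\kappa^\alpha\polylog N$ iterations shows that Problem~\ref{pr:proj} has exponent $\alpha$. Since $m\le N$, Theorem~\ref{th:main} has the following consequence.

\begin{corollary}
Assume {\rm(H)}, and let $\alpha<1$ and $C>0$. No Newton-type method solves every instance of Problem~\ref{pr:proj} within $C\kappa^\alpha(\log2m)^C$ iterations. Under the assumption $\mathsf{PSPACE}\ne\mathsf{EXP}$ alone, none solves every instance within $C(\log2m\kappa)^C$ iterations.
\end{corollary}

The proofs use only the matrices \eqref{eq:A}. Thus the corollary remains true for cones generated by a symmetric matrix with at most three distinct eigenvalues.

\begin{remark}
Theorem~\ref{th:red} also applies to nearly orthogonal cones. For $\sigma=9/8$ we have $\|A^\top A-I\|=17/64<1/3$, which is the assumption of \cite{FN}. The required relative error $\epsilon=\frac27\rho^D$ then satisfies $\log(1/\epsilon)=O(\nu T)$. A Newton-type method which reaches any given relative error $\epsilon$ on such cones within $(\log(1/\epsilon))^\alpha\polylog N$ iterations would give Problem~\ref{pr:circ} the exponent $\alpha$. For $\alpha<1$ this contradicts {\rm(H)}, by the proof of Theorem~\ref{th:main}. In this sense the linear convergence proved in \cite{FN} is of the best possible order.
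\end{remark}

\section{Conclusions}

We showed that projecting onto a simplicial cone of condition number $\kappa$, with relative error $1/4$, has the same parallel complexity as evaluating a circuit of depth $\kappa$, for algorithms of quasi-polynomial work and up to polylogarithmic factors. Under (H), the small iteration counts observed for the semi-smooth Newton method cannot be guaranteed for all cones by any Newton-type modification, and the dependence of Picard's method on $\kappa$ has the optimal exponent among bounds which are polylogarithmic in the dimension.

The main question left open is whether the cone of Theorem~\ref{th:red} can be given polynomial dimension. This would make Problem~\ref{pr:proj} $\mathsf P$-hard in the usual sense, which we have not proved. It would also be interesting to decide whether, for explicitly given matrices, the exponent $1/2$ of the dimension in the bound for interior point methods is optimal under a hypothesis of the same kind.

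\end{document}
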